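\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Anderson's Lemma without Symmetry and\\ Simultaneous Optimality of the Posterior Mean\\ for General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We ask whether one estimator can serve for all bowl-shaped loss functions when the quasi-posterior distribution is neither symmetric nor close to a normal law.
We prove that every log-concave probability measure $\mu$ on $\mathbb{R}^d$ with mean $b$ satisfies $\mu(z+K)\leq \mu(b+12K)$ for all symmetric convex sets $K$ and all points $z$.
Hence, for a log-concave quasi-posterior, the posterior mean is as good as the Bayes type estimator of every loss function once its error is divided by $12$, for any sample size and any dimension.
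The constant cannot be smaller than $e$, and no constant works for the M-estimator.
If the Hessian is locally stable, the constant tends to one for bounded losses, and the posterior mean is asymptotically the only estimator with this property.
As an application, we show that the posterior mean is asymptotically minimax in all norms simultaneously in a volatility model with $n$ observations and up to $o(n/\log^2 n)$ parameters.

\section{Introduction}

In regular models of fixed dimension, the choice of a loss function has no first order effect on a Bayes estimator.
Ibragimov and Has'minskii \cite{ih} proved this by their method of likelihood ratio random fields, which Kutoyants \cite{kut} carried over to diffusion processes.
Yoshida \cite{yos11,yos21} extended the method to quasi-likelihoods through polynomial type large deviation inequalities.
In that framework, Ogihara \cite{ogi} showed that Bayes type estimators for a wide class of symmetric bowl-shaped losses are asymptotically equivalent to the M-estimator.
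See Requadt, Li and Munk \cite{rlm} for recent results on other classes of losses.

The importance of these results is that a single estimator is efficient for all losses at once.
Two facts are behind this. The quasi-posterior is asymptotically normal, and by Anderson's lemma \cite{and} the center of a symmetric unimodal law minimizes every bowl-shaped risk.
Exact symmetry of the posterior is very rare; see Rukhin \cite{ruk}.
Approximate symmetry fails in nonregular models (\cite{ih}, Bochkina and Green \cite{bg}), and it also fails in smooth models when the dimension $d$ is large.
Normal approximations in general require $d^2$ to be small compared with the sample size $n$ (Portnoy \cite{por}, Katsevich \cite{kat}), and Spokoiny \cite{spo} justifies exchanging the posterior mean and the posterior mode when $d^3/n$ is small.
It is thus natural to ask whether any estimator serves for all losses outside this range.

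For a log-concave measure $\mu$ with density $f$ and mean $b$, Fradelizi \cite{fra} proved that $\sup f\leq e^df(b)$.
Applied to a convolution, this gives $\mu(z+K)\leq e^d\mu(b+K)$ for a symmetric convex set $K$.
The symmetrization inequality of Milman and Pajor \cite{mp} also loses a factor exponential in $d$.
If $\mu(z+K)\geq 3/4$, Borell's lemma \cite{bor} shows that $z+K\subset b+CK$, but this inclusion fails for sets of small probability.

In this paper, we prove that
\begin{equation}\label{main-ineq}
\mu(z+K)\leq \mu(b+12K)
\end{equation}
for all $z$ and $K$. There is no loss in probability, and the constant does not depend on the dimension.
Therefore the estimator which serves for all losses is the posterior mean. The M-estimator can need a dilation of order $\sqrt{d}$.
We then show that the dilation tends to one under local conditions which do not restrict the dimension, and we derive minimax results for a volatility model in a range of dimensions where the maximum likelihood estimator is inefficient.
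The best constant in (\ref{main-ineq}) lies between $e$ and $12$, and we do not determine it.

The proof of (\ref{main-ineq}) bounds a rate distortion function of $\mu$ by $-\log\mu(z+K)$.
For Gaussian measures, a link between coding and small ball probabilities is due to Dereich et al.\ \cite{dfms}.
We use McCann's displacement convexity \cite{mcc} and the maximal correlation under a bound on mutual information.
The latter quantity appears in Bai, Wu and \"Ozg\"ur \cite{bwo} and Liu \cite{liu}.
Zhang \cite{zha} recently used it to prove the comparison of weak and strong moments of log-concave vectors, and this is the work closest to our Lemma \ref{step-lemma}.
We iterate that lemma with the defect of displacement convexity as a potential, and then remove all loss in the exponent by a recursion in the radius.
The asymptotic result is obtained by localizing Gaussian inequalities of Harg\'e \cite{har} and of Nakamura and Tsuji \cite{nt}.

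Section \ref{main-section} gives the setting and the main results.
Section \ref{appl-section} treats the volatility model, and Section \ref{proof-section} contains the proofs.

\section{Main results}\label{main-section}

For $T>0$, let $d=d_T\in\mathbb{N}$, let $\Theta_T\subset\mathbb{R}^d$ be a Borel set and let $\theta^{\ast}\in\Theta_T$.
Let $H_T$ be a random field on $\Theta_T$ and $\pi_T$ a prior density, possibly improper.
The normalizing matrix $a_T\in{\rm GL}(d)$ may depend on the data, so that it can absorb a random information matrix. Put
\begin{equation*}
V_T(u)=-H_T(\theta^{\ast}+a_Tu)-\log\pi_T(\theta^{\ast}+a_Tu),
\end{equation*}
with $V_T(u)=\infty$ if $\theta^{\ast}+a_Tu\notin\Theta_T$.
We always suppose that $0<\int(1+|u|)e^{-V_T(u)}du<\infty$, where $|\cdot|$ is the Euclidean norm.
The quasi-posterior $\Pi_T$ is the probability measure with density proportional to $e^{-V_T}$.
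Its mean is $\bar{u}_T=a_T^{-1}(\bar{\theta}_T-\theta^{\ast})$, where $\bar{\theta}_T$ is the posterior mean of $\theta$.

A set $K$ is called symmetric if $K=-K$.
Let ${\bf W}$ be the set of Borel functions $w:\mathbb{R}^d\to[0,\infty]$ such that $\{w\leq s\}$ is symmetric and convex for every $s\geq 0$.
This class contains the loss functions of \cite{ih,ogi}, and no continuity or growth condition is imposed.
Let ${\bf W}_1=\{w\in{\bf W};w\leq 1\}$. For $\lambda>0$ and $z\in\mathbb{R}^d$, define
\begin{equation*}
w_{\lambda}(u)=w(u/\lambda),\qquad \psi_T(w,z)=\int w(u-z)\Pi_T(du).
\end{equation*}
A Bayes type estimator for $w$, when it exists, is $\theta^{\ast}+a_Tz$ for a minimizer $z$ of $\psi_T(w,\cdot)$.

Our first result is deterministic.

\begin{theorem}\label{main}
Let $\mu$ be a probability measure on $\mathbb{R}^d$ with a log-concave density and mean $b$. Then
\begin{equation*}
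\mu(z+K)\leq\mu(b+12K)
\end{equation*}
for every symmetric convex set $K\subset\mathbb{R}^d$ and every $z\in\mathbb{R}^d$.
\end{theorem}

To apply it, we need only the following condition.
\begin{description}
\item{[$A1$]} The function $V_T:\mathbb{R}^d\to(-\infty,\infty]$ is convex.
\end{description}
This holds if $\Theta_T$ is convex, $H_T$ is concave and $\pi_T$ is log-concave.
The field need not be differentiable, and $\theta^{\ast}$ may lie on the boundary.
The Euler quasi-log-likelihood of a diffusion process used in \cite{yos11,ogi}, with drift $a$ and diffusion matrix $B$, is concave whenever $B^{-1}$ and $B^{-1}a$ are affine in $\theta$.

\begin{corollary}\label{main-cor}
Assume $[A1]$. Then $\psi_T(w_{12},\bar{u}_T)\leq\inf_{z}\psi_T(w,z)$ for every $w\in{\bf W}$.
\end{corollary}

Suppose in addition that $H_T$ is the true log-likelihood and $\pi_T$ is proper, and let $\theta'$ be any estimator.
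Then, for every norm, $\|\bar{\theta}_T-\theta\|$ is stochastically smaller than $12\|\theta'-\theta\|$ under the joint law of the parameter and the data.

\begin{example}\label{exp-ex}
Let $\mu$ be the law of $d$ independent standard exponential variables. Its mode is $0$ and its mean is $b=(1,\dots,1)$.
\begin{enumerate}
\item For $d=1$ and $s\to 0$, we have $\mu([0,2s])\sim 2s$ and $\mu([1-\lambda s,1+\lambda s])\sim 2\lambda s/e$. So $12$ cannot be replaced by a number less than $e$.
\item Let $K=\{x;|\sum_jx_j|\leq 2\sqrt{d}\}$. Chebyshev's inequality gives $\mu(b+K)\geq 3/4$, and $\mu(\lambda K)\leq 4/d$ for $\lambda\leq\sqrt{d}/4$. So Theorem \ref{main} is false with the mode in place of the mean, whatever the constant.
\end{enumerate}
\end{example}

We next give conditions under which the dilation disappears as $T\to\infty$. Condition $[A1]$ is not needed here.
For an open convex set $U$, write $U^-=\{u;{\rm dist}(u,U^c)>1\}$.
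We denote convergence in outer probability by $\to^p$.
\begin{description}
\item{[$A2$]} There are open convex sets $U_T\subset\mathbb{R}^{d}$, possibly random, such that $V_T$ is of class $C^2$ on $U_T$ and
\begin{equation*}
\sup_{u\in U_T}\|\partial_u^2V_T(u)-I_d\|_{\rm op}\to^p0.
\end{equation*}
\item{[$A3$]} $\displaystyle\int_{\mathbb{R}^d\setminus U_T^-}(1+|u-\bar{u}_T|)\Pi_T(du)\to^p0$.
\end{description}
These conditions play the roles of local asymptotic quadraticity and of the large deviation inequality, respectively.
Condition $[A2]$ involves only the operator norm and requires no rate.
When $d_T\to\infty$, it allows the distance between the mode and the mean of $\Pi_T$ to diverge.

Let $\zeta$ be a standard normal vector in $\mathbb{R}^d$, with law $\gamma$.

\begin{theorem}\label{main2}
Assume $[A2]$ and $[A3]$, and let $d_T$ be arbitrary.
\begin{enumerate}
\item For every $\lambda>1$,
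\begin{equation*}
\sup_{w\in{\bf W}_1}\Big(E[w_{\lambda}(\zeta)]-\inf_z\psi_T(w,z)\Big)_+\to^p0.
\end{equation*}
\item Random vectors $z_T$ satisfy
\begin{equation}\label{universal}
\sup_{w\in{\bf W}_1}\Big(\psi_T(w_{\lambda},z_T)-E[w(\zeta)]\Big)_+\to^p0\quad\mbox{for every }\lambda>1
\end{equation}
if and only if $|z_T-\bar{u}_T|\to^p0$.
\end{enumerate}
\end{theorem}

Thus the Gaussian lower bound holds in any dimension, and the posterior mean attains it for all bounded losses at once.
The M-estimator does so exactly when it is asymptotically equivalent to the posterior mean.

\section{An application to volatility estimation}\label{appl-section}

Let $W$ be a one-dimensional standard Wiener process, and let $x_1,\dots,x_n$ be nonrandom vectors which span $\mathbb{R}^d$. The vectors and $d$ may depend on $n$.
We observe $\{Y_{i/n}\}_{i=0}^n$, where $Y_0=0$ and
\begin{equation*}
dY_t=\exp(x_i^{\top}\theta^{\ast}/2)dW_t,\qquad (i-1)/n<t\leq i/n.
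\end{equation*}
The parameter space is $\mathbb{R}^d$ and the prior is flat. Up to a constant, the log-likelihood is
\begin{equation*}
H_n(\theta)=-\frac{1}{2}\sum_{i=1}^n\Big\{n(Y_{i/n}-Y_{(i-1)/n})^2e^{-x_i^{\top}\theta}+x_i^{\top}\theta\Big\}.
\end{equation*}
The Fisher information is $\Gamma_n=\frac12\sum_ix_ix_i^{\top}$, and we take $a_n=\Gamma_n^{-1/2}$.
The law of $\bar{u}_n=a_n^{-1}(\bar{\theta}_n-\theta^{\ast})$ does not depend on $\theta^{\ast}$.
We compare its risk with the minimax risk
\begin{equation*}
\mathcal{R}_n(w)=\inf_{\theta'}\sup_{\theta\in\mathbb{R}^d}E_{\theta}[w(a_n^{-1}(\theta'-\theta))],
\end{equation*}
where $\theta'$ runs over all estimators. For the asymptotic statements, we assume a bound on the leverages.
\begin{description}
\item{[$D1$]} $h_n=\max_ix_i^{\top}\Gamma_n^{-1}x_i$ satisfies $h_n\log^2n\to0$.
\end{description}
For a balanced design we have $h_n=O(d/n)$, and then $[D1]$ means $d=o(n/\log^2n)$.

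\begin{theorem}\label{vol-theorem}
\begin{enumerate}
\item For every $n$, $d$ and design, $E[w_{12}(\bar{u}_n)]\leq\mathcal{R}_n(w)$ for all $w\in{\bf W}$.
\item Assume $[D1]$. Then for every $\lambda>1$,
\begin{equation*}
\sup_{w\in{\bf W}_1}\big(E[w_{\lambda}(\bar{u}_n)]-E[w(\zeta)]\big)_+\to0,\qquad
\sup_{w\in{\bf W}_1}\big(E[w_{\lambda}(\zeta)]-\mathcal{R}_n(w)\big)_+\to0.
\end{equation*}
\item Assume $[D1]$. Then for every $p>0$,
\begin{equation*}
\frac{E[\|\bar{u}_n\|^p]}{E[\|\zeta\|^p]}\to1\qquad\mbox{and}\qquad\frac{\mathcal{R}_n(\|\cdot\|^p)}{E[\|\zeta\|^p]}\to1
\end{equation*}
uniformly over all nonzero seminorms $\|\cdot\|$ on $\mathbb{R}^d$.
\end{enumerate}
\end{theorem}

The proof of the first assertion applies to every linear model of full rank whose error vector has a known log-concave density. The errors may be dependent.

The maximum likelihood estimator $\hat{\theta}_n$ has none of these three optimality properties.

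\begin{example}\label{mle-ex}
Let $n=dm$, and let each coordinate vector occur $m$ times among the $x_i$, so that $h_n=2/m$.
The coordinates of $\hat{\theta}_n-\theta^{\ast}$ are independent copies of $\log(\chi_m^2/m)$, which has mean $-1/m+O(m^{-2})$ and variance $2/m+O(m^{-2})$.
Put $\hat{u}_n=a_n^{-1}(\hat{\theta}_n-\theta^{\ast})$ and $\|u\|=d^{-1/2}|\sum_ju_j|$.
If $d/\sqrt{n}\to\infty$ and $d=o(n/\log^2n)$, then $[D1]$ holds and $\|\hat{u}_n\|=(1+o_p(1))d/\sqrt{2n}\to\infty$.
On the other hand, $E[\|\bar{u}_n\|^2]\to1$.
\end{example}

\section{Proofs}\label{proof-section}

We begin with three lemmas for Theorem \ref{main}.
In these lemmas, $\mu$ has a log-concave density, compact support and mean $0$.
The set $K$ is the closed unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_{\ast}$, and $z$ satisfies $\mu(z+K)>0$.
We fix $\rho$ such that $\|x\|\leq\rho$ on the support of $\mu$, and put
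\begin{equation*}
\sigma=0.8,\qquad\kappa=2\sigma-1-\sigma^3=0.088.
\end{equation*}

Let $D(P)$ be the relative entropy of $P$ with respect to $\mu$, and let $\mathcal{P}=\{P;D(P)<\infty\}$.
We write $I(\cdot\,;\cdot)$ for mutual information.
A \emph{splitting} of $P$ is a representation $P=\sum_jp_jP_j$ as a finite mixture with positive weights.
If $J$ has law $(p_j)$ and $X$ has law $P_j$ given $J=j$, then
\begin{equation}\label{chain}
\sum_jp_jD(P_j)=D(P)+I(J;X).
\end{equation}
We call $I(J;X)$ the information of the splitting.
It is finite, so the pieces of a measure in $\mathcal{P}$ are again in $\mathcal{P}$.
By (\ref{chain}), if the pieces are split further, the information increases by the weighted sum of the informations of these splittings.

For $P,Q\in\mathcal{P}$, define
\begin{equation*}
M(P,Q)=\inf D\Big(\mathcal{L}\Big(\frac{X+X'}{2}\Big)\Big),\qquad\Delta(P,Q)=D(P)+D(Q)-2M(P,Q),
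\end{equation*}
where the infimum is over all couplings of $X\sim P$ and $X'\sim Q$.
Since $\mu$ is log-concave, McCann's theorem \cite{mcc} states that the midpoint of the optimal coupling for the quadratic cost has relative entropy at most $(D(P)+D(Q))/2$. Hence
\begin{equation}\label{defect}
0\leq\Delta(P,Q)<\infty.
\end{equation}
Finally, we measure how far $P$ is from being carried by a translate of $2K$ by
\begin{equation*}
{\rm ex}(P)=\min_{c\in\mathbb{R}^d}\int(\|x-c\|-2)_+P(dx)\in[0,\rho].
\end{equation*}

\begin{lemma}\label{step-lemma}
Let $\eta>0$ and $t_0=\eta^2/(32\rho^2)$. Let $P,Q\in\mathcal{P}$ satisfy ${\rm ex}(P)\geq\eta$ and $Q(z+K)=1$.
Then there exist $t\geq t_0$ and splittings $P=\sum_jp_jP_j$ and $Q=\sum_jp_jQ_j$ with the same weights, such that the first splitting has information at most $t$ and
\begin{equation*}
\sum_jp_j\Delta(P_j,Q_j)\leq\Delta(P,Q)-\kappa t.
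\end{equation*}
\end{lemma}

\begin{proof}
Let $X\sim P$ and $F(x)=(\|x\|-2)_+$, and let $c$ minimize $E[F(X-c)]$.
Since $F$ is Lipschitz and $P$ has a density, we can differentiate under the expectation. Thus $N_0=\nabla F(X-c)$ has mean $0$.
Almost surely, either $\|X-c\|<2$ and $N_0=0$, or $\|X-c\|>2$, $\|N_0\|_{\ast}=1$ and $N_0\cdot(X-c)=\|X-c\|$. Therefore
\begin{equation*}
E[N_0\cdot X]=2E[\|N_0\|_{\ast}]+{\rm ex}(P).
\end{equation*}
Let $N$ be the conditional expectation of $N_0$ given a sufficiently fine finite partition of its range, and put $\beta=E[\|N\|_{\ast}]$.
Then $N$ takes finitely many values, $E[N]=0$, $\|N\|_{\ast}\leq1$ and $E[N\cdot X]\geq2\beta+\eta/2$.

From now on we keep the law of $N$ fixed and vary the coupling. For $t>0$, let
\begin{equation*}
\ell_P(t)=\sup\{E[N\cdot X];\ X\sim P,\ I(N;X)\leq t\},
\end{equation*}
and define $\ell_Q$ in the same way. Both functions are nonnegative and nondecreasing.
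For $X'\sim Q$ we have $E[N\cdot X']=E[N\cdot(X'-z)]\leq\beta$, so $\ell_Q\leq\beta$.
If $t$ exceeds the entropy of $N$, then $\ell_P(t)\geq2\beta+\eta/2$.
Pinsker's inequality and $|N\cdot X|\leq\rho$ give $\ell_P(t_0)\leq\rho\sqrt{2t_0}=\eta/4$.
With $t_i=t_0\sigma^{-i}$, telescoping now yields
\begin{equation*}
\sum_{i\geq1}\{\ell_P(t_i)-\ell_P(\sigma t_i)\}>2\beta\geq\sum_{i\geq1}\{\ell_Q(\sigma t_i)-\ell_Q(\sigma^3t_i)\}.
\end{equation*}
Hence some $t\geq t_0$ satisfies $\ell_P(t)+\ell_Q(\sigma^3t)>\ell_P(\sigma t)+\ell_Q(\sigma t)$.
We can therefore choose couplings $(N,X)$ and $(N,X')$, with $X\sim P$ and $X'\sim Q$, such that $I(N;X)\leq t$, $I(N;X')\leq\sigma^3t$ and
\begin{equation}\label{gain}
E[N\cdot X]+E[N\cdot X']>\ell_P(\sigma t)+\ell_Q(\sigma t).
\end{equation}
Let $p_j$ be the probability of the $j$-th value of $N$, and let $P_j$ and $Q_j$ be the conditional laws of $X$ and $X'$ given this value.

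Choose any coupling of $P_j$ and $Q_j$ for each $j$. This defines a joint law of $(N,X,X')$. Put $S=(X+X')/2$.
Draw $\tilde{N}$ from the conditional law of $N$ given $S$, conditionally independently of $(X,X')$ given $S$.
Then $(\tilde{N},S)$ has the same law as $(N,S)$, so (\ref{gain}) remains true with $\tilde{N}$ in place of $N$.
By the data processing inequality, $I(\tilde{N};X)$ and $I(\tilde{N};X')$ are both at most $I(N;S)$.
The definitions of $\ell_P$ and $\ell_Q$ therefore force $I(N;S)>\sigma t$. By (\ref{chain}),
\begin{equation*}
\sum_jp_jD(\mathcal{L}(S|j))=D(\mathcal{L}(S))+I(N;S)\geq M(P,Q)+\sigma t.
\end{equation*}
The couplings were arbitrary, so $\sum_jp_jM(P_j,Q_j)\geq M(P,Q)+\sigma t$.
Applying (\ref{chain}) to $P$ and $Q$, we obtain
\begin{equation*}
\sum_jp_j\Delta(P_j,Q_j)\leq\Delta(P,Q)+t+\sigma^3t-2\sigma t=\Delta(P,Q)-\kappa t.\qedhere
\end{equation*}
\end{proof}

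\begin{lemma}\label{iter-lemma}
Let $P,Q\in\mathcal{P}$ and $Q(z+K)=1$. Then for every $\eta>0$, there is a splitting $P=\sum_jp_jP_j$ with information at most $\Delta(P,Q)/\kappa$ and $\sum_jp_j{\rm ex}(P_j)\leq\eta$.
\end{lemma}

\begin{proof}
We start from the pair $(P,Q)$ and proceed in rounds.
In each round, we apply Lemma \ref{step-lemma}, with $\eta/2$ in place of $\eta$, to every current pair $(P_j,Q_j)$ with ${\rm ex}(P_j)\geq\eta/2$.
This is possible because every $Q_j$ is carried by $z+K$.

Let $m_i$ be the total weight of the pairs split in round $i$, and let $\tau_i$ be the weighted sum of the corresponding numbers $t$. Then $\tau_i\geq m_it_0$.
In round $i$, the information of the splitting of $P$ increases by at most $\tau_i$, and the average of $\Delta$ decreases by at least $\kappa\tau_i$.
By (\ref{defect}), we get $\sum_i\tau_i\leq\Delta(P,Q)/\kappa$.
So the information never exceeds this bound, and $m_i\to0$.
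At the start of round $i$, the average of ${\rm ex}$ is at most $\eta/2+\rho m_i$, which is at most $\eta$ for large $i$.
\end{proof}

We now introduce a rate distortion function. Let $r,\eta>0$.
An \emph{$(r,\eta)$-code} is a random vector $Z$ with finitely many values, coupled with $X\sim\mu$, such that
\begin{equation*}
E[Z]=0,\qquad E[(\|X-Z\|-r)_+]\leq\eta.
\end{equation*}
Let $R_{\eta}(r)$ be the infimum of $I(X;Z)$ over all $(r,\eta)$-codes, and let $R(r)=\lim_{\eta\downarrow0}R_{\eta}(r)=\sup_{\eta}R_{\eta}(r)$.
The function $R$ is nonincreasing. It is finite, because we can take for $Z$ the conditional mean of $X$ given a finite partition into sets of diameter at most $r$.

\begin{lemma}\label{rate-lemma}
Let $k=-\log\mu(z+K)$. Then $R(12)\leq k$.
\end{lemma}

\begin{proof}
Let $\nu=\mu(\,\cdot\,|z+K)$, so that $D(\nu)=k$.
Take an $(r,\eta)$-code $Z$, and let $\mu=\sum_jp_jP_j$ be the splitting given by the values of $Z$. Put
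\begin{equation*}
I=I(X;Z)=\sum_jp_jD(P_j),\qquad\bar{\Delta}=\sum_jp_j\Delta(P_j,\nu).
\end{equation*}
We construct two new codes. The first is good when $\bar{\Delta}$ is small, and the second when $\bar{\Delta}$ is large.

First, apply Lemma \ref{iter-lemma} to each pair $(P_j,\nu)$.
We obtain a splitting of $\mu$ with information at most $I+\bar{\Delta}/\kappa$, for which the average of ${\rm ex}$ is at most $\eta$.
Let $Z_1$ be the minimizing center $c$ of the piece from which $X$ is drawn.
Then $E[(\|X-Z_1\|-2)_+]\leq\eta$, and $\|E[Z_1]\|\leq2+\eta$ because $E[X]=0$.
Hence $Z_1-E[Z_1]$ is a $(4,2\eta)$-code, and
\begin{equation}\label{code1}
\kappa R_{2\eta}(4)\leq\kappa I+\bar{\Delta}.
\end{equation}

Second, choose any coupling of $P_j$ and $\nu$ for each $j$.
This defines $(Z,X,X')$ with $X'\in z+K$. Put $S=(X+X')/2$, and let $(\tilde{Z},\tilde{X},\tilde{X}')$ be a conditionally independent copy of $(Z,X,X')$ given $S$.
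Since $X+X'=\tilde{X}+\tilde{X}'$, we have
\begin{equation*}
\|X-\tilde{Z}\|\leq\|\tilde{X}-\tilde{Z}\|+\|\tilde{X}'-X'\|\leq\|\tilde{X}-\tilde{Z}\|+2.
\end{equation*}
So $\tilde{Z}$, coupled with $X$, is an $(r+2,\eta)$-code. Data processing and (\ref{chain}) give
\begin{equation*}
I(X;\tilde{Z})\leq I(S;\tilde{Z})=I(S;Z)\leq\sum_jp_jD(\mathcal{L}(S|j)).
\end{equation*}
Taking the infimum over the couplings, we get
\begin{equation}\label{code2}
2R_{\eta}(r+2)\leq2\sum_jp_jM(P_j,\nu)=I+k-\bar{\Delta}.
\end{equation}

Add (\ref{code1}) and (\ref{code2}), take the infimum over $Z$ and let $\eta\downarrow0$. This gives
\begin{equation*}
2R(r+2)+\kappa R(4)\leq(1+\kappa)R(r)+k\qquad(r>0).
\end{equation*}
Put $s_i=R(4+2i)-k$ and $q=(1+\kappa)/2=0.544$.
The terms in $k$ cancel, and we are left with $s_{i+1}\leq qs_i-\kappa s_0/2$. Four steps yield
\begin{equation*}
s_4\leq\Big(q^4-\frac{\kappa}{2}\,\frac{1-q^4}{1-q}\Big)s_0=\frac{q^4-\kappa}{1-\kappa}\,s_0.
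\end{equation*}
Since $q^4<0.0876<\kappa$, we have $s_4\leq0$ if $s_0\geq0$. If $s_0<0$, then $s_4\leq s_0<0$ by monotonicity of $R$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{main}.}

We may assume that $\mu(z+K)>0$, so $K$ has nonempty interior.
Boundaries of convex sets are null sets, and $K$ can be exhausted by its intersections with centered balls.
We may thus assume that $K$ is the closed unit ball of a norm.
The normalized restrictions of $\mu$ to large balls are log-concave and converge to $\mu$ in total variation, and their means converge to $b$.
Since $y\mapsto\mu(y+12K)$ is continuous, we may also assume that $\mu$ has compact support. After a translation, $b=0$.

For $L>0$, the function
\begin{equation*}
\Phi_L(y)=-\log\int\exp\{-L(\|x-y\|-12)_+\}\mu(dx)
\end{equation*}
is convex, because marginals of log-concave functions are log-concave (Pr\'ekopa \cite{pre}).
The variational inequality for relative entropy gives
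\begin{equation*}
\Phi_L(y)\leq D(P)+L\int(\|x-y\|-12)_+P(dx)\qquad(P\in\mathcal{P}).
\end{equation*}
Let $Z$ be a $(12,\eta)$-code, and apply this with $P=\mathcal{L}(X|Z=y)$. By Jensen's inequality,
\begin{equation*}
\Phi_L(0)\leq E[\Phi_L(Z)]\leq I(X;Z)+L\eta.
\end{equation*}
Taking the infimum over $Z$ and letting $\eta\downarrow0$, we obtain $\Phi_L(0)\leq R(12)\leq-\log\mu(z+K)$ from Lemma \ref{rate-lemma}.
Finally, $\Phi_L(0)\to-\log\mu(12K)$ as $L\to\infty$.
\qed

\medskip
\noindent
{\bf Proof of Corollary \ref{main-cor}.}

With $K_s=\{w\leq s\}$, we have
\begin{equation}\label{layer}
\psi_T(w_{\lambda},z)=\int_0^{\infty}\{1-\Pi_T(z+\lambda K_s)\}ds.
\end{equation}
Apply Theorem \ref{main} to each $K_s$.
\qed

\medskip
For Theorem \ref{main2}, we use two known inequalities. Let $K$ be symmetric and convex, and let $g$ be a probability density with respect to $\gamma$. Then
\begin{align}
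\int_Kg\,d\gamma&\leq\gamma(K)&&\mbox{if $g$ is convex},\label{harge}\\
\int_Kg\,d\gamma&\geq\gamma(K)&&\mbox{if $g$ is log-concave and $\textstyle\int xg(x)\gamma(dx)=0$}.\label{nt}
\end{align}
Inequality (\ref{harge}) is the convex/log-concave correlation inequality of Harg\'e \cite{har} for the log-concave function $1_K$.
Inequality (\ref{nt}) is the functional form of the Gaussian correlation inequality of Nakamura and Tsuji \cite[Theorem 2.4 and Lemma 2.6]{nt}.

\begin{lemma}\label{local-lemma}
Let $0<\epsilon\leq1/4$, and let $\Pi$ be a probability measure with mean $b$ and density proportional to $e^{-V}$.
Suppose that $V$ is of class $C^2$ on an open convex set $U$, and that
\begin{equation}\label{local-cond}
\sup_{u\in U}\|\partial^2V(u)-I_d\|_{\rm op}\leq\epsilon,\qquad\int_{\mathbb{R}^d\setminus U^-}(1+|u-b|)\Pi(du)\leq\epsilon.
\end{equation}
Then for every symmetric convex set $K$, $z\in\mathbb{R}^d$ and $\tau>0$,
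\begin{align}
\Pi(z+K)&\leq\gamma(\sqrt{1+7\epsilon}\,K)+4\epsilon,\label{upper}\\
\Pi(z+(1+\tau)K)&\geq\gamma(\sqrt{1-\epsilon}\,K)-\epsilon-(|z-b|+2\epsilon)/\tau.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
We first extend $V$ from $U$ to $\mathbb{R}^d$, by the conjugation argument familiar from smooth convex interpolation \cite{thg}.
On $U$, the Hessian of $f(u)=V(u)-(1-2\epsilon)|u|^2/2$ lies between $\epsilon I_d$ and $3\epsilon I_d$. Hence
\begin{equation}\label{cocoercive}
f(y)-f(x)-\nabla f(x)\cdot(y-x)\geq\frac{\epsilon}{2}|x-y|^2\geq\frac{|\nabla f(x)-\nabla f(y)|^2}{18\epsilon}
\end{equation}
for $x,y\in U$. Put
\begin{equation*}
G(v)=\sup_{y\in U}\Big\{v\cdot y-f(y)+\frac{|v-\nabla f(y)|^2}{18\epsilon}\Big\}.
\end{equation*}
For $x\in U$, we have $G(v)\geq v\cdot x-f(x)$, with equality at $v=\nabla f(x)$ by (\ref{cocoercive}).
So the Legendre transform $G^{\ast}$ equals $f$ on $U$.
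Since $G(v)-|v|^2/(18\epsilon)$ is a supremum of affine functions, $G^{\ast}$ is finite and convex on $\mathbb{R}^d$, and its gradient is $9\epsilon$-Lipschitz.
Thus $\tilde{V}(u)=G^{\ast}(u)+(1-2\epsilon)|u|^2/2$ equals $V$ on $U$, and both $\tilde{V}(u)-(1-2\epsilon)|u|^2/2$ and $(1+7\epsilon)|u|^2/2-\tilde{V}(u)$ are convex.

Let $\tilde{\Pi}$ have density proportional to $e^{-\tilde{V}}$.
Under $\tilde{\Pi}$, the law of $\sqrt{1+7\epsilon}\,(u-z)$ has a log-convex, hence convex, density with respect to $\gamma$.
So (\ref{harge}) gives $\tilde{\Pi}(z+K)\leq\gamma(\sqrt{1+7\epsilon}\,K)$.

By the Brascamp--Lieb inequality \cite{bl}, $\tilde{\Pi}$ satisfies the Poincar\'e inequality with constant $(1-2\epsilon)^{-1}\leq2$.
We apply it to $\min\{1,{\rm dist}(u,U^c)\}$. Since $\Pi$ and $\tilde{\Pi}$ are proportional on $U$, we obtain
\begin{equation*}
\tilde{\Pi}(U^-)\tilde{\Pi}(U^c)\leq2\tilde{\Pi}(U\setminus U^-)\leq\frac{2\epsilon}{1-\epsilon}\tilde{\Pi}(U^-).
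\end{equation*}
Hence $\tilde{\Pi}(U^c)\leq3\epsilon$.
The measures $\Pi$ and $\tilde{\Pi}$ have the same conditional law $\Pi^U$ on $U$, so they differ by at most $4\epsilon$ on any set. This proves (\ref{upper}).

The mean $b_U$ of $\Pi^U$ satisfies $|b_U-b|\leq\epsilon/(1-\epsilon)\leq2\epsilon$.
Under $\Pi^U$, the law of $\sqrt{1-\epsilon}\,(u-b_U)$ is centered and has a log-concave density with respect to $\gamma$. By (\ref{nt}),
\begin{equation*}
\Pi(b_U+K)\geq\gamma(\sqrt{1-\epsilon}\,K)-\epsilon.
\end{equation*}
If $b_U-z\in\tau K$, then $b_U+K\subset z+(1+\tau)K$, and (\ref{lower}) follows.
Otherwise, $K$ lies in a symmetric slab of half-width $|b_U-z|/\tau$.
Then $\gamma(K)\leq|b_U-z|/\tau$, and the right-hand side of (\ref{lower}) is negative.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{main2}.}

For every fixed $\epsilon$, the measure $\Pi_T$ satisfies (\ref{local-cond}) with probability tending to one.
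Let $\lambda>1$ and $\tau=\sqrt{\lambda}-1$, and let $\epsilon$ be so small that $1+7\epsilon\leq\lambda^2$ and $1-\epsilon\geq1/\lambda$.
We apply (\ref{upper}) to $K_s$ and (\ref{lower}) to $(1-\epsilon)^{-1/2}K_s$ in (\ref{layer}).
Under (\ref{local-cond}), this gives
\begin{equation}\label{two-bounds}
\begin{split}
\psi_T(w,z)&\geq E[w_{\lambda}(\zeta)]-4\epsilon,\\
\psi_T(w_{\lambda},z)&\leq E[w(\zeta)]+\epsilon+(|z-\bar{u}_T|+2\epsilon)/\tau
\end{split}
\end{equation}
for all $w\in{\bf W}_1$ and all $z$. The first assertion and the ``if'' part of the second follow.

Conversely, assume (\ref{universal}). Write $z_T-\bar{u}_T=2sv$ with $s\geq0$ and $|v|=1$.
Let $K=\{u;|v\cdot u|\leq1\}$ and $\varphi(r)=P[|\zeta_1|\leq r]$.
Since both $z_T$ and $\bar{u}_T$ satisfy (\ref{universal}), for every $\lambda>1$ we have
\begin{equation}\label{two-slabs}
\Pi_T(z_T+\lambda K)+\Pi_T(\bar{u}_T+\lambda K)\geq2\varphi(1)-o_p(1).
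\end{equation}
If $s>\lambda$, the two slabs are disjoint, and the left-hand side is at most $1<2\varphi(1)$.
If $s\leq\lambda$, their union and intersection are translates of $(\lambda+s)K$ and $(\lambda-s)K$.
By (\ref{upper}), the left-hand side is then at most $\varphi(\lambda+s)+\varphi(\lambda-s)+o_p(1)$.

Fix $s_0\in(0,1)$. Since $\varphi$ is strictly concave on $[0,\infty)$, we can choose $\lambda>1$ such that
\begin{equation*}
\sup_{s_0\leq s\leq\lambda}\{\varphi(\lambda+s)+\varphi(\lambda-s)\}=\varphi(\lambda+s_0)+\varphi(\lambda-s_0)<2\varphi(1).
\end{equation*}
Then (\ref{two-slabs}) shows that the probability of $\{s\geq s_0\}$ tends to zero.
\qed

\medskip
\noindent
{\bf Proof of Theorem \ref{vol-theorem}.}

Put $y_i=\log\{n(Y_{i/n}-Y_{(i-1)/n})^2\}=x_i^{\top}\theta^{\ast}+\varepsilon_i$.
The $\varepsilon_i$ are independent copies of $\log\chi_1^2$.
Their joint density $f$ is proportional to $\prod_i\exp\{(\varepsilon_i-e^{\varepsilon_i})/2\}$, which is log-concave.
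The signs of the increments are independent of $\varepsilon$, and their law is free of the parameter. They act only as a randomization, and we suppress them.
Let $A$ be the $n\times d$ matrix with rows $\alpha_i^{\top}$, where $\alpha_i=a_nx_i$.
Then $A^{\top}A=2I_d$ and $|\alpha_i|^2\leq h_n$, and $\Pi_n$ has density proportional to $f(\varepsilon-Au)$. In particular, $[A1]$ holds.

We first relate frequentist risks to posterior risks, by the classical argument for location models (Girshick and Savage \cite{gs}).
Given $\varepsilon$, draw $u$ from $\Pi_n$. The joint density of $(\varepsilon,u)$ is
\begin{equation*}
f(\varepsilon)f(\varepsilon-Au)\Big/\int f(\varepsilon-Av)dv.
\end{equation*}
It is invariant under the volume preserving map $(\varepsilon,u)\mapsto(\varepsilon-Au,-u)$.
Thus $\varepsilon'=\varepsilon-Au$ has the same law as $\varepsilon$.
Since $\bar{u}_n(\varepsilon')=\bar{u}_n(\varepsilon)-u$, we obtain
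\begin{equation}\label{risk-id}
E[w(\bar{u}_n)]=E[\psi_n(w,\bar{u}_n)]\qquad(w\in{\bf W}).
\end{equation}
Next, let $w\in{\bf W}$ be bounded, and let $a_nS(y)$ be any estimator.
Its risk at $\theta=a_nv$ is $E[L(v,\varepsilon)]$, where $L(v,\varepsilon)=w(S(Av+\varepsilon)-v)$.
By the same invariance,
\begin{equation*}
E\big[\inf_z\psi_n(w,z)\big]\leq E[w(S(Av+\varepsilon)-v-u)]=E[L(v-u,\varepsilon)].
\end{equation*}
Average over $v$ in a centered ball whose radius tends to infinity.
By bounded convergence, the shift by $u$ changes the average by $o(1)$. Hence
\begin{equation}\label{minimax}
E\big[\inf_z\psi_n(w,z)\big]\leq\mathcal{R}_n(w).
\end{equation}
Corollary \ref{main-cor}, (\ref{risk-id}) and (\ref{minimax}) prove the first assertion for bounded $w$.
The general case follows by truncation and monotone convergence.

Now assume $[D1]$. Let $\delta_n=(h_n\log^2n)^{1/4}$ and $U_n=\{u;\max_i|\alpha_i\cdot u|<2\delta_n\}$.
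Let $\Omega_n(\epsilon)$ be the event that $\Pi_n$ and $U_n$ satisfy (\ref{local-cond}). We claim that
\begin{equation}\label{good-event}
P[\Omega_n(\epsilon)^c]=O(n^{-r})\quad\mbox{for all }\epsilon>0\mbox{ and }r>0.
\end{equation}

We have $\partial^2V_n(u)=\frac12\sum_ie^{\varepsilon_i-\alpha_i\cdot u}\alpha_i\alpha_i^{\top}$.
On $U_n$, this matrix lies between $e^{-2\delta_n}\partial^2V_n(0)$ and $e^{2\delta_n}\partial^2V_n(0)$.
Moreover, $\partial^2V_n(0)-I_d$ is the sum of the independent centered matrices $B_i=\frac12(e^{\varepsilon_i}-1)\alpha_i\alpha_i^{\top}$.
They satisfy $E[(\pm B_i)^j]\leq j!\,h_n^{j-1}\alpha_i\alpha_i^{\top}$ for $j\geq2$.
The matrix Bernstein inequality (Tropp \cite[Theorem 6.2]{tro}) gives
\begin{equation*}
P[\|\partial^2V_n(0)-I_d\|_{\rm op}>s]\leq2d\exp\{-s^2/(10h_n)\}\qquad(0<s\leq1).
\end{equation*}
Since $d\leq n$ and $h_n\log^2n\to0$, this settles the first condition in (\ref{local-cond}).

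For the second, put $\xi=\frac12A^{\top}(\varepsilon-E[\varepsilon])$, and define $\xi'$ from $\varepsilon'$ in the same way. Then $u=\xi-\xi'$.
Each of $\xi$ and $\xi'$ is a centered log-concave vector with covariance $\frac12{\rm Var}(\varepsilon_1)I_d$.
Its one-dimensional marginals have exponential tails by Borell's lemma \cite{bor}.
Therefore every fixed moment of $|u|$, and hence of $|u-\bar{u}_n|$, is bounded by a power of $n$.
Also, for an absolute constant $c>0$,
\begin{equation*}
P\big[\max_i|\alpha_i\cdot u|>\delta_n\big]\leq4n\exp(-c\delta_n/\sqrt{h_n})=4n^{1-c/\delta_n}.
\end{equation*}
For large $n$, we have $\sqrt{h_n}<\delta_n$, so $U_n^-$ contains $\{u;\max_i|\alpha_i\cdot u|\leq\delta_n\}$.
By the Cauchy--Schwarz inequality, the integral in (\ref{local-cond}) has expectation $O(n^{-r})$ for every $r$.
Markov's inequality completes the proof of (\ref{good-event}).
The second assertion now follows from (\ref{two-bounds}), (\ref{risk-id}), (\ref{minimax}) and (\ref{good-event}).

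For the third assertion, normalize the seminorm by $E[\|\zeta\|^p]=1$. Below, $C_p$ denotes constants depending only on $p$.
Every linear form dominated by $\|\cdot\|$ has Gaussian $p$-th absolute moment at most one, so $\|x\|\leq C_p|x|$.
By Borell's lemma, a log-concave measure which gives mass at least $3/4$ to $\{\|x\|\leq s\}$ satisfies $E[\|x\|^{2p}]\leq C_ps^{2p}$.
Together with Markov's inequality, this gives $E[\|\zeta\|^{2p}]\leq C_p$.

On $\Omega_n(0.01)$, inequality (\ref{lower}) with $\tau=1$ and $z=\bar{u}_n$ gives $\Pi_n(\|u-\bar{u}_n\|\leq C_p)\geq3/4$.
Hence $\psi_n(\|\cdot\|^{2p},\bar{u}_n)\leq C_p$ on this event.
The complement contributes $o(1)$ to the expectation, by (\ref{good-event}), the moment bounds for $|u-\bar{u}_n|$ and the Cauchy--Schwarz inequality.
Thus (\ref{risk-id}) gives $E[\|\bar{u}_n\|^{2p}]\leq C_p$ for all large $n$, uniformly in the seminorm.

Finally, apply the second assertion to $w=\min\{\|\cdot\|^p/M,1\}$ for a constant $M>0$.
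Using the two bounds on moments of order $2p$, we obtain
\begin{equation*}
\lambda^{-p}-\frac{C_p}{M}-o(1)\leq\mathcal{R}_n(\|\cdot\|^p)\leq E[\|\bar{u}_n\|^p]\leq\lambda^p\Big(1+\frac{C_p}{M}\Big)+o(1)
\end{equation*}
uniformly in the seminorm. Let $n\to\infty$, and then $M\to\infty$ and $\lambda\downarrow1$.
\qed

\end{document}
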